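# Keeping Old Edges of High Value: Lower Bounds on Aging Downtime in Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The X-Stream system of Berry, Phillips, and Porter maintains the connected components of an unending stream in space for $S$ edges. It makes room by bulk deletion, or *aging*, and refuses queries while it rebuilds. If edges are deleted by age alone, logarithmic work per edge avoids this downtime. We study what happens when the analyst may also exempt some old edges, for instance those above a value chosen at aging time.

Let $U$ be the total work per stream edge, and $Q$ the work between an aging command and the next answer. For every menu with sufficiently many exemption rules (polynomially many in $U$), we prove two bounds. If $U$ limits the work in each tick, then $UQ=\Omega(S)$. If $U$ is only an average, then $U^{2.74}Q=\Omega(S)$, even when all edges are known in advance. These bounds are unconditional for algorithms that establish connectivity by joining walks, as union-find does. For arbitrary algorithms and explicit menus of polynomial size, neither can be beaten by a polynomial factor, assuming a standard hypothesis on formula satisfiability. A single-processor algorithm for value thresholds matches the first bound up to polylogarithmic factors. The second bound rests on a monotone formula with $O(K^{1.47})$ leaves that decides $x+y+z\ge K$ by comparing single variables with constants.

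## 1 Introduction

A system that stores an unending graph stream must eventually discard edges. In X-Stream [6], a ring of $p$ processors holds up to $S$ edges and passes $k$ of them over each link per tick. An analyst deletes edges by issuing a predicate. The system then rebuilds its components from the survivors. If $cS$ edges survive, queries are suspended for about $(cS+S/p)/(k-1)$ ticks [6, Section 6].

For deletion by age alone, no rebuild is needed. A spanning forest that prefers recent edges encodes the components for every age threshold at once [9]. However, Berry, Phillips, and Porter introduced general predicates for a reason: analysts may want to keep valuable edges however old they are. The simplest such predicate keeps an edge if it is recent enough or valuable enough, with both thresholds chosen at aging time.

It is natural to hope that this predicate also admits fast aging. Indeed, a fixed graph can be indexed in near-linear time so that every pair of thresholds is handled in polylogarithmic time (Lemma 6). In a stream, though, the moment of the command acts as a third threshold. We show that three thresholds are enough to force downtime.

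**Contributions.** The analyst chooses an age threshold and one of $M$ exemption rules. Let $\kappa=\log 5/\log(9/5)<2.74$.

- For walk-based algorithms, which include the algorithm of [6], we prove two unconditional bounds (Theorem 1). With at most $U$ operations per tick and $M\ge 8U$, we have $UQ=\Omega(S)$. With $U$ operations per edge on average, advance knowledge of the edges, and $M$ at least a large constant times $U^3$, we have $U^\kappa Q=\Omega(S)$.
- Under a hypothesis on formula satisfiability, the same exponents hold for all word-RAM algorithms and all sufficiently large explicit menus (Theorem 2). In particular, if $pk=S^{o(1)}$, no algorithm for value thresholds improves on the downtime of [6] by a polynomial factor.
- The requirement on $M$ in the first bound is nearly sharp. For every menu with constant-time rules, $O(M\log S)$ operations per tick remove the downtime altogether (Theorem 3).
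- For value thresholds and $1\le W\le\sqrt S$, one processor with $\tilde O(W)$ operations per tick achieves downtime $O(1+S/W^2)$ (Theorem 4). This matches the first bound. Downtime falls quadratically with the work rate, whereas in [6] it falls linearly with $k$.

Both algorithms assume that aging commands are $\Omega(S)$ ticks apart, and both use more than constant space per edge. The lower bounds place no limit on space.

## 2 Preliminaries

### 2.1 Modeling exemptions

At each tick the system receives at most one edge, connectivity query, or aging command. An edge consists of two endpoints and an *attribute*. Its *timestamp* is the tick of its latest arrival, and it is *active* until a command deletes it. At most $S$ edges are active at any time. Names, attributes, and timestamps occupy $O(1)$ words of $O(\log S)$ bits. The notation $\tilde O$ hides factors polylogarithmic in $S$.

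**Definition 1 (Menu).** A *rule* is a set of attributes. A *menu* is a set of $M$ distinct rules, none containing the attribute $0$, which marks ordinary edges. Let $\phi$ be a rule and let $\tau$ be at most the current tick. The command $\mathrm{Age}(\tau,\phi)$ keeps exactly the active edges that have timestamp at least $\tau$ or attribute in $\phi$.

The *value menu* has attributes $0,\dots,M$ and rules $\{a:a\ge\theta\}$ for $1\le\theta\le M$. A family of menus, one for each $S$, is *explicit* if its table of rules against attributes can be computed in time $S^{O(1)}$.

### 2.2 Cost models

Our lower bounds need only one aging event. A *probe* is an aging command followed by one query, which is asked as soon as the system accepts queries. No further edges arrive.

**Definition 2.** Let $U,Q\ge1$. Both kinds of algorithm below may initialize in time $S^{O(1)}$ before seeing any edge, and must complete a probe within $Q$ operations.

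- A *real-time $(U,Q)$-algorithm* sees each edge when it arrives and performs at most $U$ operations per tick.
- A *clairvoyant $(U,Q)$-algorithm* receives the whole list of at most $S$ edges in advance. It may distribute $US$ operations over the ticks as it likes. The probe interrupts the list at a position that is not announced.

The second kind includes algorithms with amortized update time $U$, and algorithms that buffer or batch their input.

**Observation 1.** Suppose a ring has $p$ processors, each performing $O(k)$ operations per tick, with downtime $T$ and query latency $p$. Simulating the processors in turn gives a real-time algorithm with $U=O(pk)$ and $Q=O(pk(T+p))$.

**Definition 3 (Walk-based algorithm).** A *walk-based* algorithm is deterministic and stores walks in the graph. In one operation it may store an edge that it has seen as a walk. It may instead join two stored walks at a common end, reversing either if needed, and store the result. All other computation is free. To answer that two distinct vertices are connected, it must hold a walk between them that uses only active edges.

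The algorithm of [6] is walk-based. Associate with each union-find pointer, and with each relabeled vertex, a walk to the representative that it names. Following or setting a pointer then costs $O(1)$ joins.

For general algorithms we use the following assumption, of the kind introduced in [1].

**Formula Hypothesis.** There is no $\delta>0$ for which a bounded-error randomized algorithm decides, in time $O(2^{(1-\delta)n})$, the satisfiability of De Morgan formulas with $n$ variables and at most $2^{\delta n}$ leaves.

This is implied by the corresponding hypothesis for CNFs of unbounded width [10]. The recently announced subexponential algorithms for fixed-width SAT leave that hypothesis open [17, Section 1.2]. A deterministic refutation of the Formula Hypothesis would show that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(n)}$ [1].

## 3 Threshold formulas

### 3.1 Formulas as streams

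A *setting* is a triple $\omega=(x,y,\phi)$ of two integers and a set of attributes. A *threshold formula* is a formula over AND and OR with three kinds of leaves:

- *arrival* leaves $[x\ge j]$;
- *age* leaves $[y\ge j]$, where $j=\pm\infty$ provides the constants;
- *exemption* leaves $[a\in\phi]$.

The *meet* of two settings is $(\min(x,x'),\min(y,y'),\phi\cap\phi')$. A leaf is true at the meet exactly when it is true at both settings.

**Lemma 1.** From a threshold formula $F$ with $L$ leaves we can build, in time $O(L\log L)$, a stream of $2L$ distinct edges, two terminals, and functions $t(x)$ and $\tau(y)$ with the following property. For every rule $\phi$, if $\mathrm{Age}(\tau(y),\phi)$ is issued after the first $t(x)$ edges, then the terminals are connected if and only if $F(x,y,\phi)$ is true.

*Proof.* Represent each leaf by a *wire*, a path of two edges with a private middle vertex. Compose in series for AND and in parallel for OR. A set of wires connects the terminals exactly when the corresponding leaves satisfy $F$. Send the wires in three groups:

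1. the exemption wires, where the wire for $[a\in\phi]$ has attribute $a$;
2. the age wires, with attribute $0$, in decreasing order of $j$;
3. the arrival wires, with attribute $0$, in increasing order of $j$.

The true age wires form a suffix of the second group. Let $\tau(y)$ be the tick at which this suffix starts, or the tick after the second group if the suffix is empty. The true arrival wires form a prefix of the third group. Let $t(x)$ count the edges up to the end of this prefix. Both functions can be evaluated by binary search. After the command, the active edges are exactly the wires of the true leaves. ∎

If $F$ has no arrival leaves, we may use the third group for *late* leaves instead. We choose their truth values freely and send only the true wires.

These streams can be made to respect the usage pattern of [6]. Spend only $\epsilon S$ edges on $F$, and pad with isolated edges of attribute $0$. Padding placed before the first group is always deleted, and padding placed just after the second group always survives. Thus we can have the system nearly full and the surviving fraction close to any given $c\in(0,1)$. Only constants change in what follows.

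### 3.2 Adding three thresholds

The obvious formula for $x+y+z\ge K$ lists the minimal solutions and has $\Theta(K^2)$ leaves. Our second bound depends on beating this exponent.

**Lemma 2.** Let $h\ge0$ and $K_h=(3^h+1)/2$. There is a formula $F_h$ over AND and OR that, for all nonnegative integers $x,y,z$, is true if and only if $x+y+z\ge K_h$. It has $3\cdot5^h$ leaves, each of the form $[x\ge j]$, $[y\ge j]$, or $[z\ge j]$ with $j\ge1$.

*Proof.* Let $F_0=[x\ge1]\vee[y\ge1]\vee[z\ge1]$. For the inductive step write $K=K_h$, so that $K_{h+1}=3K-1$. Put $\sigma=x+y+z$ and

$$
\begin{aligned}
g_1&=\lfloor x/3\rfloor+\lfloor (y+1)/3\rfloor+\lfloor (z+2)/3\rfloor,\\
g_2&=\lfloor (x+1)/3\rfloor+\lfloor (y+2)/3\rfloor+\lfloor z/3\rfloor,\\
g_3&=\lfloor (x+2)/3\rfloor+\lfloor y/3\rfloor+\lfloor (z+1)/3\rfloor.
\end{aligned}
$$

We claim that $\sigma\ge3K-1$ if and only if at least two of the $g_i$ are at least $K$.

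Hermite's identity $\lfloor x/3\rfloor+\lfloor(x+1)/3\rfloor+\lfloor(x+2)/3\rfloor=x$ gives $g_1+g_2+g_3=\sigma$. In each $g_i$ the numerators sum to $\sigma+3$, and rounding removes at most $2$ from each. Hence $\sigma-3\le3g_i\le\sigma+3$.

Suppose $\sigma$ is $3K-2$ or $3K-1$. Then every $g_i$ is $K-1$ or $K$. The number equal to $K$ is $\sigma-3(K-1)$, which is one in the first case and two in the second. This proves the claim for these two sums. Each $g_i$ is nondecreasing in $x$, $y$, and $z$, so the claim follows for all other sums.

Since $\lfloor(x+r)/3\rfloor\ge j$ is equivalent to $x\ge3j-r$, changing the constants in $F_h$ gives a formula $A_i$ for $[g_i\ge K]$. Take

$$F_{h+1}=(A_1\wedge A_2)\vee\bigl(A_3\wedge(A_1\vee A_2)\bigr),$$

which has five times as many leaves as $F_h$. ∎

Thus $F_h$ has $\Theta(5^h)$ leaves but $\Theta(9^h)$ minimal true points.

### 3.3 Boards

We need many settings that small formulas can tell apart.

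**Definition 4 (Board).** A *board* of order $b$ and cost $L$ has one setting $\omega_\xi$ for each $\xi\in\{0,1\}^b$, whose third coordinate is a rule of the menu. It also has the following threshold formulas, each with at most $L$ leaves:

- for each literal $\lambda\in\{\xi_i,\neg\xi_i:1\le i\le b\}$, a formula $F_\lambda$ with $F_\lambda(\omega_\xi)=\lambda(\xi)$ for all $\xi$;
- a formula $F_*$ that is true at every $\omega_\xi$ and false at the meet of $\omega_\xi$ and $\omega_{\xi'}$ whenever $\xi\ne\xi'$.

**Lemma 3.** Every menu with at least $2^b$ rules has a board of order $b$ and cost $3\cdot2^b$ that uses no arrival leaves.

*Proof.* Take $2^b$ rules and build a decision tree for them. At a node with at least two rules, pick an attribute $a$ that lies in some but not all of them. Send the rules without $a$ to the left and the others to the right. Number the rules $\phi_1,\phi_2,\dots$ from left to right, and use the settings $(0,-j,\phi_j)$.

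Place a constant at each leaf of the tree. At an internal node whose left subtree ends with rule $m$, form

$$([y\ge-m]\wedge F_{\rm left})\vee([a\in\phi]\wedge F_{\rm right}).$$

At the setting of any rule below this node, the guard leading toward that rule is true and the other guard is false. The root formula therefore returns the constant placed at that rule. It has fewer than $3\cdot2^b$ leaves, and suitable constants give every $F_\lambda$.

For $F_*$, make all constants true. At the meet of two settings, both guards are false at the node that separates their rules. Above that node, every guard leading away from it is false. So $F_*$ is false at the meet. ∎

That board has no more settings than leaves. Against clairvoyant algorithms we need far more.

**Lemma 4.** There is a constant $C$ such that, for every $V\ge1$, every menu with at least $CV^3$ rules has a board with

$$L\le CV^\kappa\qquad\text{and}\qquad VL\le2^b\le CV^4 .$$

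*Proof.* Let $h$ be least with $(9/5)^h\ge192V$, and put $K=K_h$. Then $5^h=O(V^\kappa)$, $3^h=O(V^2)$, and $9^h=O(V^4)$. Let $m$ be the power of two in $[3V,6V)$.

Order the rules by inclusion. If no chain has $K+1$ rules, then grouping rules by height covers the menu with at most $K$ antichains. For large $C$ the menu has at least $Km$ rules. It therefore contains a chain of $K+1$ rules or an antichain of $m$ rules.

*A chain $\phi_0\subsetneq\dots\subsetneq\phi_K$.* Pick $a_j\in\phi_j\setminus\phi_{j-1}$. At the rule $\phi_z$, the leaf $[a_j\in\phi]$ has the value of $[z\ge j]$. Replacing leaves $[z\ge j]$ with $j>K$ by false, we may regard $F_h$ as a threshold formula.

Choose $g$ with $2^{g+1}\le K<2^{g+2}$. Use the settings $(x,y,\phi_{K-x-y})$ for $1\le x,y\le2^g$, indexed by the bits of $x-1$ and $y-1$. Then $2^b=4^g>9^h/64$. With $L=3\cdot5^h$ we get $2^b\ge VL$.

Take $F_*=F_h$. Every setting has $x+y+z=K$, and the meet of two distinct settings has a smaller sum.

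For a set $A\subseteq\{1,\dots,2^g\}$, let $\pi(x)$ be the largest element of $A\cup\{0\}$ that is at most $x$. On our settings, $F_h(\pi(x),y,z)$ is true exactly when $\pi(x)=x$, that is, when $x\in A$. Each leaf $[\pi(x)\ge j]$ equals $[x\ge j']$, where $j'$ is the least element of $A$ that is at least $j$. If there is no such element, the leaf is false. So membership of $x$ in any set has a threshold formula with $L$ leaves. The same holds for $y$, and this supplies every $F_\lambda$.

*An antichain $\phi_1,\dots,\phi_m$.* Pick $a_{ji}\in\phi_j\setminus\phi_i$ for $i\ne j$. Use the $m^3$ settings $(r,-r,\phi_j)$ with $1\le r\le m^2$ and $1\le j\le m$, indexed by the bits of $r-1$ and $j-1$. On these settings,

$$D_j=\bigwedge_{i\ne j}[a_{ji}\in\phi]\qquad\text{and}\qquad E_r=[x\ge r]\wedge[y\ge-r]$$

recognize $j$ and $r$ respectively. Each $F_\lambda$ is an OR of some of the $D_j$ or some of the $E_r$. Take $F_*=(\bigvee_jD_j)\wedge(\bigvee_rE_r)$. Two distinct settings share no true $D_j$ or share no true $E_r$, so $F_*$ is false at their meet. The cost is $L=3m^2=O(V^2)$, and $2^b/L=m/3\ge V$. ∎

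Both boards can be constructed in time polynomial in the size of the menu's table.

## 4 Walk-based aging

Consider the graph that Lemma 1 builds for an AND of $N$ formulas. It consists of $N$ *blocks* in series, with *junctions* $v_0,\dots,v_N$. Call a walk *long* if it visits two distinct junctions. A long walk contains a path across some block.

**Lemma 5.** Any derivation of a walk $P$ from $v_0$ to $v_N$ stores at least $N$ long subwalks of $P$.

*Proof.* Let $\mathcal P$ be the set of stored long walks on which $P$ depends, including $P$. No single edge is long, so each member of $\mathcal P$ is a join of two operands. Each member other than $P$ is an operand of another member. Hence at most $2|\mathcal P|-(|\mathcal P|-1)=|\mathcal P|+1$ of the operands are not long.

These operands cover all vertices of $P$, and each visits at most one junction. Since $P$ visits all $N+1$ junctions, $|\mathcal P|\ge N$. ∎

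**Theorem 1.** There is a constant $C'$ such that, for every menu of $M$ rules:

(a) a walk-based real-time $(U,Q)$-algorithm with $M\ge8U$ has $UQ=\Omega(S)$;

(b) a walk-based clairvoyant $(U,Q)$-algorithm with $M\ge C'U^3$ has $U^\kappa Q=\Omega(S)$.

*Proof.* We begin with (b). Take the board of Lemma 4 with $V=8U$. Apply Lemma 1 to the AND of $N=\lfloor S/(2L)\rfloor$ copies of $F_*$. If $N=0$, then $S<2L=O(U^\kappa)$ and we are done. Otherwise $N\ge S/(4L)$.

For each $\xi$, consider the run in which the probe for $\omega_\xi$ interrupts the stream and asks about $v_0$ and $v_N$. The answer is yes. By Lemma 5, this run stores at least $N$ long walks whose edges are all active at $\omega_\xi$. At most $Q$ of them are created during the probe. The others also occur in the uninterrupted run, which stores at most $US$ walks in all.

No long walk is active at two settings of the board. If it were, the wires on its path across a block would be true at both settings, and $F_*$ would be true at their meet. Therefore

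$$2^b(N-Q)\le US .$$

Since $2^b\ge8UL$, we obtain $Q\ge N-S/(8L)\ge S/(8L)=\Omega(S/U^\kappa)$.

For (a), take the board of Lemma 3 with $4U\le2^b<8U$. Let each block be the AND of $F_*$ and one late leaf, and let $N=\lfloor S/(2L+2)\rfloor$. If $N=0$ the claim is again immediate. Otherwise send all $N$ late wires, in the last $2N$ ticks, and then issue a probe.

Every long walk contains a late edge. So at most $2NU$ long walks exist when the probe begins. The same count now gives $2^b(N-Q)\le2NU$, and thus $Q\ge N/2=\Omega(S/U)$. ∎

## 5 Conditions for fast aging

An algorithm that is not walk-based might recognize the streams of Section 4 and answer directly. We now make the streams evaluate an arbitrary formula, which yields our main result for general algorithms.

**Theorem 2.** Assume the Formula Hypothesis. Fix constants $\alpha\ge0$, $0<\gamma\le1$, and $\mu>0$, and an explicit family of menus with at least $S^\mu$ rules. Let $U=O(S^\alpha)$ and $Q=O(S^{1-\gamma})$.

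(a) If $\mu>\alpha$ and $\gamma>\alpha$, there is no real-time $(U,Q)$-algorithm.

(b) If $\mu>3\alpha$ and $\gamma>\kappa\alpha$, there is no clairvoyant $(U,Q)$-algorithm.

Both statements cover randomized word-RAM algorithms that err with probability at most $1/3$ on each fixed stream and probe.

*Proof.* Suppose first that a deterministic algorithm exists. We use it to decide the satisfiability of a formula $\Psi$ with $n$ variables and $\ell\le2^{\delta n}$ leaves, with negations only at the leaves. By logging overwritten memory cells, we can undo any part of a run at the cost of performing it. We suppress factors polynomial in $n$.

*Parameters.* For (a), fix $\nu$ with $\alpha<\nu<\min(\mu,\gamma)$, and use the board of Lemma 3 with $b=\lfloor\nu\log_2S\rfloor$. For (b), fix $\nu$ with $\alpha<\nu<\min(\mu/3,\gamma/\kappa)$, and use the board of Lemma 4 with $V=S^\nu$. There is then a constant $\epsilon\in(0,1)$ such that

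$$L=O(S^{\gamma-\epsilon}),\qquad U/2^b=O(S^{-\epsilon})\ \text{ in (a)},\qquad UL/2^b=O(S^{-\epsilon})\ \text{ in (b)}.$$

Let $S=2^{\lceil\zeta n\rceil}$ for a small constant $\zeta\in(0,1)$. Choose $\zeta$ so that $2^bS$, $US$, the initialization time, and the time to build the board are all $O(2^{n/2})$. Set $\delta=\zeta\epsilon/3$.

Let $N$ be the largest power of two with $2N\ell L\le S$. It exists for large $n$, and $1/N<4\ell L/S$. In particular, $Q/N=O(\ell S^{-\epsilon})$.

Split the variables of $\Psi$ into $b$ variables $\xi$, another $\log_2N$ variables $\eta$, and the remaining variables $\rho$. Form the OR of $N$ copies of $\Psi$, one for each assignment to $\eta$. In each copy, replace the $\eta$-literals by constants and each $\xi$-literal $\lambda$ by $F_\lambda$. The result $F$ has at most $N\ell L$ leaves, so its stream has at most $S$ edges. Once $\rho$ is assigned, the probe for $\omega_\xi$ tells us whether some $\eta$ satisfies $\Psi(\xi,\eta,\rho)$. It suffices to try all $2^b$ probes for each of the $2^n/(2^bN)$ assignments to $\rho$.

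*Case (a).* Treat the $\rho$-literals as late leaves; there are at most $N\ell$ of them. Feed the first two groups of wires to the algorithm once. For each assignment to $\rho$, feed the true late wires, run and undo each probe, and then undo the late wires. Apart from $O(2^{n/2})$ for setup, the time is

$$\frac{2^n}{2^bN}\cdot O(N\ell U+2^bQ)=2^n\cdot O\!\left(\frac{\ell U}{2^b}+\frac QN\right)=O(2^n\ell S^{-\epsilon}).$$

*Case (b).* For each assignment to $\rho$, replace the $\rho$-literals by constants and hand the resulting stream to the algorithm. Run it to the end. On reaching position $t(x)$, run and undo the probes for all settings with first coordinate $x$. Finally, restore the initial state. Apart from setup, the time is

$$\frac{2^n}{2^bN}\cdot O(US+2^bQ)=2^n\cdot O\!\left(\frac{\ell UL}{2^b}+\frac QN\right)=O(2^n\ell S^{-\epsilon}).$$

In both cases $2^n\ell S^{-\epsilon}\le2^{(1-2\delta)n}$. Including the suppressed factors and the setup, the total is $O(2^{(1-\delta)n})$, contrary to the hypothesis.

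If the algorithm is randomized, each simulated probe is distributed as in a genuine run on a fixed input. Repeat the whole simulation $O(n)$ times independently and take the majority answer for each probe. There are at most $2^n$ probes, so all majorities are correct with probability at least $2/3$. ∎

Observation 1 turns Theorems 1(a) and 2(a) into statements about rings.

**Corollary 1.** Consider a ring as in Observation 1 that supports the value menu with $M=S$. If its algorithm is walk-based, then $T+p=\Omega(S/(pk)^2)$. If its algorithm is arbitrary and $pk=O(S^\alpha)$, then the Formula Hypothesis excludes $T+p=O(S^{1-2\alpha-\epsilon})$ for every $\epsilon>0$.

The construction also says something about static graphs.

**Corollary 2.** Let each of the $m$ edges of a series-parallel graph carry three numbers. A query $(x,y,z)$ asks whether the terminals are connected by edges whose numbers are at most $x$, $y$, and $z$, respectively. Under the Formula Hypothesis, preprocessing time $O(m^{1+\alpha})$ and query time $O(m^{1-\gamma})$ are not both possible when $0\le\kappa\alpha<\gamma\le1$.

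*Proof.* Repeat case (b) above with $S=m$ and a value menu large enough for the chain board. Give the wires for $[x\ge j]$, $[y\ge j]$, and $[z\ge j]$ the numbers $(j,0,0)$, $(0,j,0)$, and $(0,0,j)$. Wires for true get $(0,0,0)$, and wires for false get numbers exceeding every query. Each probe becomes one query. ∎

## 6 Aging algorithms

We now show that the real-time bound is nearly the best possible. Throughout this section the stream is unending, and aging commands are at least $\beta S$ ticks apart for a constant $\beta\in(0,1)$. The algorithms are deterministic and run on one word RAM. A repeated edge survives whenever its older copy does, so leaving the older copy in an auxiliary structure is harmless.

We use top trees [3]. They maintain a weighted forest under links and cuts in $O(\log S)$ worst-case time. Within the same bound they report the length of a path, its lightest edge, or its $i$th vertex. To insert an edge into a maximum-weight spanning forest, we link it and, if it closes a cycle, drop the lightest edge of that cycle. In such a forest, the edges of weight at least $\theta$ span the same components as all graph edges of weight at least $\theta$.

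**Theorem 3.** For every menu of $M$ rules, each testable in constant time, there is an algorithm with $O(M\log S)$ operations per tick, $O(MS)$ space, and no downtime.

*Proof.* For each rule $\phi$, keep a maximum-weight spanning forest. An edge has weight $\infty$ in this forest if its attribute lies in $\phi$, and otherwise its weight is its timestamp. After $\mathrm{Age}(\tau,\phi)$, two vertices are connected exactly when the forest for $\phi$ joins them by a path of weights at least $\tau$. This remains true as we insert new edges, since their timestamps exceed $\tau$.

Meanwhile, scan the stored edges at a rate of $O(1/\beta)$ per tick. Insert the survivors and all new arrivals into a fresh edge dictionary and $M$ fresh forests. The scan ends before the next command, and we then switch to the fresh structures. ∎

For the value menu, write $H[\tau,\theta]$ for the subgraph of $H$ whose edges have timestamp at least $\tau$ or value at least $\theta$.

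**Lemma 6.** A graph $H$ with at most $S$ edges can be indexed in time $\tilde O(S)$ as follows. Given $\tau$, $\theta$, and a vertex $v$, the index returns in time $\tilde O(1)$ a representative $R(v)$ that depends only on the component of $v$ in $H[\tau,\theta]$ and lies in that component.

*Proof.* Weight the edges by value. Add a root joined to every vertex by an edge of weight $-\infty$, and compute a maximum-weight spanning tree. Then insert a copy of weight $\infty$ of each edge, from newest to oldest. Record the history of every memory cell, so that any version of the top tree can be read with logarithmic overhead.

Consider the version containing the copies of exactly the edges with timestamp at least $\tau$. Its edges of weight at least $\theta$ span the components of $H[\tau,\theta]$. Let $R(v)$ be the last vertex reached from $v$ along such edges on the path to the root. We find it by binary search on that path, directing any writes to a scratch table. For $v$ outside $H$, let $R(v)=v$. ∎

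**Theorem 4.** For the value menu and every $1\le W\le\sqrt S$, there is an algorithm with $U=\tilde O(W)$ operations per tick, $\tilde O(S)$ space, and downtime $O(1+S/W^2)$ ticks. In particular, $Q=\tilde O(S/W)$.

*Proof.* Divide time into phases of $\Delta=\lceil\beta S/(4W)\rceil$ ticks, and log the stream. During each phase, compute and index the graph that was active at its start. This graph is obtained from the previous one and the log. The work is $\tilde O(S)$ per phase, or $\tilde O(W)$ per tick. We therefore always hold a finished index for a graph $H$ that is at most $2\Delta$ ticks old.

Suppose a command with thresholds $\tau,\theta$ arrives. For large $S$, no other command has arrived since $H$ was current. The survivors are thus the edges of $H[\tau,\theta]$ together with those of the at most $2\Delta$ logged edges that pass the predicate.

Retain this index until the next command, and start an empty union-find structure on its representatives. Queue the surviving logged edges, followed by new arrivals. For each queued edge $(u,v)$, unite $R(u)$ and $R(v)$. With union by rank and balanced dictionaries, this takes $\tilde O(1)$ time per edge.

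Processing $\lceil2W\rceil$ edges per tick empties the queue in $O(1+\Delta/W)$ ticks. From then on, we process each edge on arrival and answer a query by comparing the sets of $R(u)$ and $R(v)$. Before the first command we do the same with $H$ empty. ∎

Both algorithms are walk-based, because the path of a top-tree cluster is a join of paths of its children. Thus Theorem 4 matches Theorem 1(a) up to polylogarithmic factors, as well as matching the exponents of Theorem 2(a).

## 7 Related work

The closest work is [6], which proves that a certain bandwidth suffices for aging and gives no lower bound on downtime. The forest of recent edges is due to Crouch, McGregor, and Stubbs [9]; Anderson, Blelloch, and Tangwongsan [4] give a parallel version. Theorem 3 runs one such forest per rule. Theorem 4 combines it with persistence [12] and with checkpointing of the kind used for retroactive data structures [11].

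Pătraşcu and Thorup [19] prove that worst-case insertion time $o(\log n/\log\log n)$ forces query time $n^{1-o(1)}$ for incremental connectivity. That result is unconditional and needs no deletions. Our bounds reach polylogarithmic and polynomial work per edge, where both insertion and deletion by age alone are easy.

The proof of Theorem 2(a) follows the pattern of Pătraşcu's multiphase problem [18] and the rollback reductions of Abboud and Vassilevska Williams [2]. Its new part is Lemma 3, which makes the argument work for every menu. That pattern does not give Theorem 2(b), since an amortized algorithm can spend its entire budget on the edges that are rolled back.

Chen et al. [8] and Henzinger and Wu [13] prove conditional lower bounds for retroactive data structures. The connectivity bound of [13] uses histories in which individual edges are inserted and deleted. For histories with insertions only, [13] gives a polylogarithmic algorithm. Our hard streams have only insertions and one bulk deletion. For graphs filtered by two parameters, Luo, Morozov, and Scoccola [15] compute a complete presentation of the zero-dimensional homology in $O(m\log m)$ time. Corollary 2 gives a conditional obstacle to fast connectivity queries at three parameters.

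Several ingredients of Sections 3 and 4 are classical. Splitting by residue classes recalls Batcher's merging network [5], and iterating a small monotone gate recalls Moore and Shannon [16]. Recovering negations on a slice is an idea of Berkowitz [7]. We are not aware of an earlier appearance of the formula in Lemma 2. The walk-based model is an analogue of Yao's semigroup model [20]. The chain-or-antichain step is Mirsky's theorem [14].

## 8 Conclusion and future work

Fast aging by timestamp does not extend to the exemptions that motivated X-Stream's general predicates. With $S^{o(1)}$ work per edge and polynomially many rules, aging takes $S^{1-o(1)}$ work, which is essentially the cost of rebuilding. This holds unconditionally for walk-based algorithms, and under the Formula Hypothesis for all algorithms on explicit menus. For value thresholds in real time, the exact tradeoff is $UQ=S$, up to lower-order factors, until the downtime reaches a constant number of ticks.

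Two gaps remain. First, the best exponent of $U$ for clairvoyant algorithms on the value menu lies between $1$ and $\kappa$, and a smaller formula in Lemma 2 would lower $\kappa$. Second, our bounds charge for total work and ignore the ring's limited links. They weaken as $p$ grows, and we do not know whether a long ring can attain them.
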